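# Minimax Density Estimation in Mixed Smooth Sobolev Spaces, Uniformly in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed smoothness is a standard assumption for weakening the curse of dimensionality in density estimation. Under integral probability metrics, however, the known bounds differ by a power of $\log n$ that grows with the dimension $D$, and their constants depend on $D$ in an unspecified way. We determine the minimax risk up to constants that depend on neither $n$ nor $D$. The result covers every smoothness $\alpha>0$ and mixed Sobolev and Hölder discriminators of every order, including total variation and Wasserstein distance. One estimator with no tuning parameter attains all these risks. For fixed $D$ we obtain every logarithmic factor, including those of the critical cases. For growing $D$ we obtain explicit rates, and we show that consistent estimation is possible exactly when $\log D=o(\log n)$.

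## 1 Introduction

Learning a distribution from samples is a basic problem of statistics and of generative modelling. The error is often measured by an *integral probability metric* (IPM),
$$d_F(p,q)=\sup_{f\in F}\int f\,(p-q),$$
where $F$ is the discriminator class. For isotropic smoothness classes, IPM rates were studied by Singh et al. (2018), Uppal et al. (2019), Liang (2021) and Niles-Weed and Berthet (2022). Their polynomial exponents tend to zero as the dimension $D$ increases.

Mixed smoothness avoids this deterioration. For $L^2$ loss and fixed $D$, sharp rates are known in regression (Lin, 2000) and for bounded densities (Akakpo, 2017). Cleanthous et al. (2019) study kernel estimators under $L^p$ loss. Kazashi and Nobile (2023) give dimension-independent $L^2$ upper bounds in weighted Korobov spaces. Growing dimension has also been studied for $L^2$ loss in Gaussian white noise (Ingster and Suslina, 2007) and in approximation theory (Kühn et al., 2015).

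The closest work is that of Ding, Zou, Wang, Shahrampour and Tuo (2020). They consider densities in $\mathcal H^\alpha_{mix}$ and discriminators in $\mathcal H^\beta_{mix}$ or in the Hölder space $\mathcal W^\beta_\infty$. They identify the power of $n$, but their upper and lower bounds differ by a logarithmic factor, which exceeds $(\log n)^{D/2}$ for Wasserstein distance. The general bounds of Singh et al. (2018) also apply to ellipsoidal discriminators, but their lower bound needs a positivity condition that fails at low smoothness.

In this work, we characterize the risk for every pair $(n,D)$. Table 1 shows the consequence for fixed $D$.

**Table 1.** Each rate is $n^{-a}(\log n)^b$. The last three columns give $b$. Smoother discriminators give the rate $n^{-1/2}$.

| Discriminator class | $a$ | Ding et al., lower | Ding et al., upper | This work, all $\alpha>0$ |
|---|---|---|---|---|
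| $\mathcal H^\beta_{mix}$, $\beta<\frac12$ | $\frac{\alpha+\beta}{2\alpha+1}$ | $(D-1)a$, if $\alpha>\frac12$ | $D\frac{\alpha+\beta+1}{2\alpha+1}$ | $(D-1)a$ |
| $\mathcal H^{1/2}_{mix}$ | $\frac12$ | $\frac{D-1}2$, if $\alpha>\frac12$ | $D\frac{\alpha+3/2}{2\alpha+1}$ | $\frac D2$ |
| $\mathcal W^0_\infty$ | $\frac{\alpha}{2\alpha+1}$ | $0$ | $D\frac{\alpha+1}{2\alpha+1}$ | $(D-1)a$ |
| $\mathcal W^\beta_\infty$, $0<\beta<\frac D2$ | $\frac{\alpha+\beta/D}{2\alpha+1}$ | $0$ | $D\frac{\alpha+\beta/D+1}{2\alpha+1}$ | $0$ |
| $\mathcal W^{D/2}_\infty$ | $\frac12$ | $0$ | $D\frac{\alpha+3/2}{2\alpha+1}$ | $\frac12$ ($D$ even), $1$ ($D$ odd) |

Our contributions are as follows.

- We prove upper and lower bounds that match for all $n$, $D$, $\alpha$ and $\beta$. For a density class of radius at most one, their ratio depends only on $\beta$.
- We give one estimator that is optimal for all these classes and losses simultaneously, again with constants independent of $n$ and $D$.
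- We find the exact rates for fixed $D$, on the torus and on the cube.
- We quantify how much of the curse of dimensionality remains. The Wasserstein rate for $D\ge3$ has no logarithm, but its constant is $D^{\alpha D/(2\alpha+1)}e^{O(D)}$. We also find the rate for $D\ge8\log_2(2n)$ and the threshold for consistency.

Section 2 fixes the notation, and Section 3 defines the estimators. Section 4 states the minimax bounds, Section 5 applies them to high-dimensional problems, and Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries

**Notation.** Unless stated otherwise, functions are real and periodic on $\Omega=[0,1]^D$. Put $e_s(x)=e^{2\pi i s\cdot x}$ and $\hat f_s=\int f\bar e_s$. Sequences are indexed by $\mathbb Z^D\setminus\{0\}$, and $\|\theta\|_B^2=\sum_{s\in B}|\theta_s|^2$. The Euclidean norm of a vector or tensor is $|\cdot|$. Constants in $\lesssim$ and $\asymp$ depend only on the parameters $\alpha,\beta,L$ introduced below. A subscript, as in $\asymp_D$, also allows dependence on $D$.

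**Hölder spaces.** Let $\nabla^rf$ be the tensor of all $D^r$ partial derivatives of order $r$. For an integer $m\ge0$ and $0<\gamma<1$, set
$$\|f\|_{\mathcal W^m_\infty}=\max_{r\le m}\big\||\nabla^rf|\big\|_\infty,$$
$$\|f\|_{\mathcal W^{m+\gamma}_\infty}=\sup_{0<t\le1}t^{-\gamma}\inf_{f=f_0+f_1}\big(\|f_0\|_{\mathcal W^m_\infty}+t\|f_1\|_{\mathcal W^{m+1}_\infty}\big).$$
The second formula is the interpolation form of the Hölder norm. It dominates the classical Hölder norm up to an absolute constant, as one sees by taking $t=|x-y|\wedge1$. The converse holds for fixed $D$ by mollification. For $m=0$ the converse also has an absolute constant: if $f$ has Hölder constant one, take $f_1(x)=\inf_y\{f(y)+t^{\gamma-1}|x-y|\}$. The choice of normalization therefore matters only when $\beta>1$ and $D$ varies.

**Mixed smooth Sobolev spaces.** Let $k(0)=0$, and let $k(u)=k$ when $2^{k-1}\le|u|<2^k$. For $\mathbf k\in\mathbb N_0^D$, the *box* $\rho(\mathbf k)=\{s:k(s_i)=k_i\text{ for all }i\}$ has $2^{|\mathbf k|_1}$ elements. The *level* of $s$ is $\ell(s)=\sum_ik(s_i)$. It satisfies
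$$\ell(s+t)\le\ell(s)+\ell(t),\qquad N_l:=\#\{s:\ell(s)=l\}=2^l\binom{l+D-1}{l}.\tag{1}$$

**Definition 1.** As in Ding et al. (2020), let $\|f\|^2_{\mathcal H^r_{mix}}=\sum_{s\in\mathbb Z^D}4^{r\ell(s)}|\hat f_s|^2$. For $\alpha,L>0$, let $\mathcal P$ be the set of probability densities with $\|p-1\|_{\mathcal H^\alpha_{mix}}\le L$.

Equivalently, $\|p\|^2_{\mathcal H^\alpha_{mix}}\le1+L^2$. These densities need not be bounded, or bounded away from zero.

Throughout, $F$ is the unit ball of $\mathcal H^\beta_{mix}$ or of $\mathcal W^\beta_\infty$, with $\beta\ge0$. Given i.i.d. samples $X_1,\dots,X_n\sim p$, the minimax risk is
$$R_n=\inf_{p_n}\sup_{p\in\mathcal P}\mathbb E\,d_F(p_n,p).$$
Estimators may be signed measures. For an estimator outside $L^2$, the supremum defining $d_F$ is taken over smooth $f$.

**The rate functional.** For $j\ge1$, define the *shell* $\Delta_j$ by the condition $4^j\le\sum_{i:s_i\ne0}4^{k(s_i)}<4^{j+1}$. Each shell is a nonempty finite union of boxes. For $s\in\Delta_j$,
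$$2^{j-1}\le|s|<2^{j+1},\qquad \max_ik(s_i)\le j\le\ell(s)\le\min(4^j,Dj).\tag{2}$$
Let $q=2$ if $\beta$ is an integer, and $q=1$ otherwise. Define
$$\Lambda(\theta)=\begin{cases}\big(\sum_s4^{-\beta\ell(s)}|\theta_s|^2\big)^{1/2}&\text{for }\mathcal H^\beta_{mix},\\[1mm] \big(\sum_{j\ge1}(2^{-\beta j}\|\theta\|_{\Delta_j})^q\big)^{1/q}&\text{for }\mathcal W^\beta_\infty.\end{cases}$$

**Definition 2.** With $a_s=4^{\alpha\ell(s)}$, put
$$K=\Big\{\tau:\ 0\le\tau_s=\tau_{-s}\le n^{-1/2},\ \sum_sa_s\tau_s^2\le L^2\Big\},\qquad\psi_n=\sup_{\tau\in K}\Lambda(\tau).$$

Thus $\psi_n$ measures the largest perturbation that lies in the Sobolev ellipsoid and has every coefficient below the noise level. The definition is modelled on the hardest rectangular subproblem of Donoho, Liu and MacGibbon (1990).

## 3 Blockwise Hyperbolic Cross Estimators

Let $\tilde\theta_s=n^{-1}\sum_i\bar e_s(X_i)$, and consider
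$$\tilde p_n=1+\sum_{s\ne0}b_s\tilde\theta_se_s.$$
We split each level of the hyperbolic cross into *blocks* $B_{l,j}=\{s\in\Delta_j:\ell(s)=l\}$, discarding the empty ones. We use two smoothing policies.

1. **Truncation.** Put $b_s=1$ if $w_sL^2>a_s\psi_n^2$, and $b_s=0$ otherwise. Here $w_s=4^{-\beta\ell(s)}$ for $\mathcal H^\beta_{mix}$, and $w_s=4^{-\beta j}$ on $\Delta_j$ for $\mathcal W^\beta_\infty$ with integer $\beta$. Lemma A.2 defines $w$ in the remaining case.
2. **Thresholding.** On a block $B$, put $b_s=1$ if $|B|\le n$ and $\|\tilde\theta\|_B^2>8|B|/n$. Otherwise put $b_s=0$.

**Remark 1.** Policy 2 is a block rule in the tradition of Efromovich (1985) and Hall, Kerkyacharian and Picard (1998). It does not depend on $\alpha$, $L$ or $F$. Since $|B_{l,j}|\ge2^l$ and $j\le l$, it examines at most $n(\log_2n)^2$ coefficients, whatever the dimension.

## 4 Minimax Rate under IPM

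We begin with the upper bound.

**Theorem 1.** *Let $\alpha,L>0$ and $\beta\ge0$. For all $n,D\ge1$, Policy 1 satisfies*
$$\sup_{p\in\mathcal P}\mathbb E\,d_F(\tilde p_n,p)\le\sqrt2\,\psi_n.$$
*Policy 2 satisfies the same bound with $\sqrt2$ replaced by a constant depending only on $\alpha,\beta,L$.*

No estimator improves on this by more than a constant factor.

**Theorem 2.** *There is $c_\beta>0$, depending only on $\beta$, such that for all $\alpha,L>0$ and all $n,D\ge1$,*
$$R_n\ge\frac{c_\beta}{1\vee L}\,\psi_n.$$

The lower bound faces two obstacles. First, the usual hypotheses $1+g$, with $g$ a random Fourier series, may be negative when $D$ is large. We perturb the square root of the density instead, a parametrization that goes back to Good and Gaskins (1971). The key observation is that the root mean square Fourier coefficients of $g^2$ again belong to a fixed multiple of $K$.

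Second, we need a Hölder discriminator that detects all shells at once and loses no factor of $D$. We build it with a smooth version of the stopping argument of Ajtai, Komlós and Tusnády (1984). Related comparisons between uniform and $L^2$ smoothness, in fixed dimension, appear in Kislyakov (1988), Bobkov and Ledoux (2021), and Saucedo and Tikhonov (2025).

Evaluating $\psi_n$ gives the exact rates.

**Theorem 3.** *Fix $D$, let $\alpha,L>0$, and let $n\ge2$. For $\mathcal H^\beta_{mix}$ discriminators,*
$$R_n\asymp_D\begin{cases}\big((\log n)^{D-1}/n\big)^{\frac{\alpha+\beta}{2\alpha+1}},&0\le\beta<1/2,\\ n^{-1/2}(\log n)^{D/2},&\beta=1/2,\\ n^{-1/2},&\beta>1/2.\end{cases}$$
*For $\mathcal W^\beta_\infty$ discriminators,*
$$R_n\asymp_D\begin{cases}\big((\log n)^{D-1}/n\big)^{\frac{\alpha}{2\alpha+1}},&\beta=0,\\ n^{-\frac{\alpha+\beta/D}{2\alpha+1}},&0<\beta<D/2,\\ n^{-1/2}(\log n)^{1/2},&\beta=D/2,\ D\text{ even},\\ n^{-1/2}\log n,&\beta=D/2,\ D\text{ odd},\\ n^{-1/2},&\beta>D/2.\end{cases}$$
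*The same minimax rates hold on $[0,1]^D$ without periodicity, with the usual Hölder spaces and with $\mathcal H^r_{mix}$ the $D$-fold Hilbert tensor product of $H^r[0,1]$.*

For $0<\beta<D/2$, the Hölder rate equals the rate for isotropic smoothness $\alpha D$. A similar disappearance of logarithms is known for hyperbolic cross approximation in isotropic Sobolev norms (Dũng and Ullrich, 2013).

**Remark 2.** The class $\mathcal W^0_\infty$ gives twice the total variation distance. For $\mathcal W^1_\infty$, our upper bounds on the torus use only the constraint $|\nabla f|\le1$. The results therefore hold for the Wasserstein-1 distance as well.

**Remark 3.** Take $D=1$, Hölder order $\beta=1/2$ and $\alpha>1/2$. The rate $n^{-1/2}\log n$ then exceeds the upper bound stated in Theorem 1 of Ding et al. (2020), so that case of their statement needs correction. Their proof uses the inclusion $\mathcal W^\beta_\infty\subset\mathcal W^\beta_2$, which fails for non-integer $\beta$.

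## 5 Applications to High-Dimensional Problems

### 5.1 Growing Dimension

Rates for fixed $D$ do not say how many variables a given sample can support. Theorems 1 and 2 do. Define
$$l_*=\min\{l\ge1:4^{\alpha l}N_l\ge n\}.$$

**Theorem 4.** *The following hold with constants depending only on $\alpha,\beta,L$.*

*(i) For total variation ($\beta=0$), and for $\mathcal H^\beta_{mix}$ with $\beta<1/2$, we have $R_n\asymp2^{-(\alpha+\beta)l_*}$ for all $n$ and $D$.*

*(ii) For $\mathcal W^\beta_\infty$ and $D\ge8\log_2(2n)$, we have $R_n\asymp2^{-\alpha l_*}l_*^{-\beta/2}$.*

*(iii) For $\mathcal W^\beta_\infty$ with $0<\beta<D/2$ and $n>2^{(2\alpha+2)D^2}$,*
$$C^{-D}\le\frac{R_n}{D^{\frac{\alpha D}{2\alpha+1}}\,n^{-\frac{\alpha+\beta/D}{2\alpha+1}}}\le C^D.$$

*(iv) For either discriminator family and any sequence $D=D_n$, we have $R_n\to0$ if and only if $\log D_n=o(\log n)$.*

By (i) and (ii), in high dimension Wasserstein estimation is easier than total variation estimation only by a factor of order $\sqrt{l_*}$. By (iv), no choice of $\alpha$ or $\beta$ permits uniformly consistent estimation when $D$ is a power of $n$.

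### 5.2 Generative Models

Let $\mathcal Q$ be the set of laws that a generator class can produce. Choose $\hat Q\in\mathcal Q$ to minimize $d_F(Q,\tilde p_n)$ up to an error $\psi_n$. Two applications of the triangle inequality, with Theorem 1, give
$$\mathbb E\,d_F(\hat Q,p)\le\inf_{Q\in\mathcal Q}d_F(Q,p)+C\psi_n.$$
By Theorem 2, the statistical term is optimal in both $n$ and $D$. Taking $\mathcal Q$ to be the set of all densities shows that, for any given loss, a proper density estimator attains the rate.

## 6 Conclusions

The minimax IPM risk over a mixed smooth Sobolev ball is $\psi_n$, up to constants independent of the sample size and the dimension, and one estimator attains it adaptively. The dimension-uniform statements concern periodic classes of fixed radius. Their non-periodic analogues, and the sharp dependence on a radius that grows with $D$, are not addressed here.

# Appendix

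## A Proof of Theorem 1

Write $\|h\|_*=\sup_{f\in F}\int fh$. The functional $\Lambda(\theta)$ is a monotone norm of the vector of block norms $(\|\theta\|_B)_B$, and $\Lambda(\theta)\le C_\beta\|\theta\|_{l^2}$. For a random sequence, Jensen's inequality gives
$$\mathbb E\Lambda(\theta)\le\Lambda\Big(\big((\mathbb E|\theta_s|^2)^{1/2}\big)_s\Big).\tag{3}$$

**Lemma A.1.** *If $h\in L^2$ and $\int h=0$, then $\|h\|_*\le\Lambda(\hat h)$.*

*Proof.* For $\mathcal H^\beta_{mix}$ this is the Cauchy–Schwarz inequality. For an integer $m$, Parseval's identity and (2) give
$$\sum_j4^{mj}\|\hat f\|^2_{\Delta_j}\le\sum_{s\neq0}(2\pi|s|)^{2m}|\hat f_s|^2\le\int|\nabla^mf|^2.\tag{4}$$
Cauchy–Schwarz then settles the case $\beta=m$.

For $\beta=m+\gamma$ and $f=f_0+f_1$, (4) gives
$$\|\hat f\|_{\Delta_j}\le2^{-mj}\big(\|f_0\|_{\mathcal W^m_\infty}+2^{-j}\|f_1\|_{\mathcal W^{m+1}_\infty}\big).$$
Hence $\|\hat f\|_{\Delta_j}\le2^{-\beta j}$ for $f\in F$. Apply Cauchy–Schwarz on each shell. ∎

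**Lemma A.2.** *There are weights $w_s>0$, constant on boxes, such that $\Lambda(\theta)^2\le\sum w_s|\theta_s|^2$ for every $\theta$, and $\sum w_s\tau_s^2\le\psi_n^2$ for every $\tau\in K$.*

*Proof.* In the two cases specified in Policy 1, $\Lambda(\theta)^2=\sum w_s|\theta_s|^2$. It remains to treat non-integer Hölder order.

The set $K$ is compact in the product topology, and $\Lambda$ is continuous on it. Let $\tau^*$ be a maximizer and let $\tau\in K$. Write $\sigma_j^*$ and $\sigma_j$ for their norms on $\Delta_j$. The sequence $((1-\epsilon)\tau^{*2}+\epsilon\tau^2)^{1/2}$ belongs to $K$ for $0<\epsilon\le1$, so
$$\sum_j2^{-\beta j}\,\frac{((1-\epsilon)\sigma_j^{*2}+\epsilon\sigma_j^2)^{1/2}-\sigma_j^*}{\epsilon}\le0.$$
By concavity, each quotient is at least $-\sigma_j^*$ and increases as $\epsilon\downarrow0$. It tends to $+\infty$ if $\sigma_j^*=0<\sigma_j$. Since $\tau$ is arbitrary, all $\sigma_j^*$ are positive. Monotone convergence now gives $\sum_j2^{-\beta j}\sigma_j^2/\sigma_j^*\le\psi_n$.

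Put $w_s=2^{-\beta j}\psi_n/\sigma_j^*$ on $\Delta_j$. We have just proved the second assertion. The first follows from Cauchy–Schwarz and $\sum_j2^{-\beta j}\sigma_j^*=\psi_n$. ∎

### A.1 Truncation Policy

Let $S=\{s:w_sL^2>a_s\psi_n^2\}$. Suppose that $\sum_Sa_s/n>L^2$. Then some $\tau\in K$, supported on a finite subset of $S$, has $\sum a_s\tau_s^2=L^2$. This gives $\sum w_s\tau_s^2>\psi_n^2$, contrary to Lemma A.2.

Hence $S$ is finite and $n^{-1/2}\mathbf 1_S\in K$. With $\theta_s=\hat p_s$, the two lemmas give
$$\mathbb E\|\tilde p_n-p\|_*^2\le\sum_{s\in S}\frac{w_s}n+\sum_{s\notin S}w_s|\theta_s|^2\le\psi_n^2+\frac{\psi_n^2}{L^2}\sum_sa_s|\theta_s|^2\le2\psi_n^2.\tag{5}$$

### A.2 Thresholding Policy

*Noise on one block.* Fix a block $B$. Put $v=|B|/n$ and $Z=\|\tilde\theta-\theta\|_B^2$, so that $\mathbb EZ\le v$. Let $\phi(x)=(\bar e_s(x))_{s\in B}$ and $Y_i=\phi(X_i)-\mathbb E\phi(X_i)$. Inner products of these vectors are real because $B=-B$. Expanding $Z$ into uncorrelated terms gives
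$$\operatorname{Var}Z=n^{-3}\big[\operatorname{Var}|Y_1|^2+2(n-1)\mathbb E\langle Y_1,Y_2\rangle^2\big].$$
Since $|\phi|^2=|B|$ is constant, $\operatorname{Var}|Y_1|^2\le4|B|\,\|\theta\|_B^2$. The density of $X_2-X_1$ on the torus is at most $\|p\|_2^2$, so
$$\mathbb E\langle Y_1,Y_2\rangle^2\le\mathbb E\Big|\sum_{s\in B}e_s(X_2-X_1)\Big|^2\le|B|\,\|p\|_2^2.$$
Thus $\operatorname{Var}Z\le4v(1+L^2)/n$. On $\{Z>2v\}$ we have $Z\le2(Z-\mathbb EZ)^2/v$. Consequently
$$\mathbb E\big[Z\mathbf 1\{Z>2v\}\big]\le8(1+L^2)/n.$$

*Error on one block.* Let $E_B$ be the squared coefficient error on $B$, and suppose $|B|\le n$. There are three cases.

- If $Z\le2v$ and the block is kept, then $\|\theta\|_B^2>2v\ge E_B$.
- If $Z\le2v$ and the block is dropped, then $E_B=\|\theta\|_B^2\le18v$.
- If $Z>2v$, then $E_B\le9Z$, whether the block is kept or dropped.

If instead $|B|>n$, then $E_B=\|\theta\|_B^2\le L^2v$. For every block, therefore,
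$$\mathbb EE_B\lesssim\min(\|\theta\|_B^2,|B|/n)+n^{-1}\mathbf 1\{|B|\le n\}.$$
The sequence defined by $\tau_s^2=\min(\|\theta\|_B^2/|B|,1/n)$ on each $B$ belongs to $K$. Let $\omega$ have norm one on each block of size at most $n$, and vanish elsewhere. Lemma A.1 and (3) give
$$\mathbb E\|\tilde p_n-p\|_*\lesssim\psi_n+n^{-1/2}\Lambda(\omega).$$

*The remainder.* By (2), level $l$ contains at most $l$ blocks, and shell $j$ contains at most $\min(4^j,Dj)$ blocks. Hence $\Lambda(\omega)\le C_\beta$ in each of these cases:

- $\mathcal H^\beta_{mix}$ with $\beta>0$;
- $\mathcal W^\beta_\infty$ with $\beta>1$;
- $\mathcal W^\beta_\infty$ with $\beta>0$ and $D\le2$.

This suffices, because a sequence supported on $\pm(1,0,\dots,0)$ shows that $\psi_n\gtrsim n^{-1/2}$.

The remaining cases are $\beta=0$, and $\mathcal W^\beta_\infty$ with $0<\beta\le1$ and $D\ge3$. There are at most $(\log_2n)^2$ blocks of size at most $n$, so $\Lambda(\omega)\lesssim\log n$. Padding frequencies with zeros shows that $\psi_n$ is nondecreasing in $D$. We now use the evaluation of $\psi_n$ in Appendix C, which does not rely on Theorem 1, with $D=1$ and $D=3$ respectively. It gives
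$$\psi_n\gtrsim n^{-\frac{\alpha+1/3}{2\alpha+1}}\gtrsim n^{-1/2}\log n.$$
This completes the proof. ∎

## B Proof of Theorem 2

In this section $\|\cdot\|_*$ is the supremum over smooth $f\in F$, which can only decrease the loss. Let $\tau\ge0$ be even and finitely supported. Take independent uniform signs $\xi_s=\xi_{-s}$, one for each pair $\pm s$ in its support, and put
$$g_\xi=\sum_s\tau_s\xi_se_s.$$

**Lemma B.1.** *We have $\mathbb E\|g_\xi\|_*\ge c'_\beta\Lambda(\tau)$, where $c'_\beta>0$ depends only on $\beta$.*

For $\mathcal H^\beta_{mix}$, duality gives $\|g_\xi\|_*=\Lambda(\tau)$. Sections B.1–B.3 prove the Hölder case, and Section B.4 deduces the theorem.

We use the product and chain rules in tensor form. The number of terms in a $k$-th derivative depends only on $k$. The Euclidean norm of a tensor product of two tensors, or of a contraction between them, is at most the product of their norms. These rules therefore introduce no dependence on $D$.

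### B.1 A Discriminator for One Shell

Let $g_j$ be the part of $g_\xi$ with frequencies in $\Delta_j$, and let $\sigma_j=\|\tau\|_{\Delta_j}$. We construct a smooth function $v_j$ that depends only on the signs in $\Delta_j$, is odd in those signs, and satisfies
$$|\nabla^kv_j|\le A_k2^{jk}\quad(k\ge0),\qquad v_jg_j\ge0,\qquad\mathbb E\int v_jg_j\ge\sigma_j/23.\tag{6}$$
Here $A_k$ depends only on $k$.

If $\sigma_j=0$, take $v_j=0$. Otherwise put $G=g_j/\sigma_j$ and $\Gamma=8\pi2^j$, and define
$$Q=\sum_{r\ge0}\Gamma^{-2r}|\nabla^rG|^2,\qquad v_j=\frac G{1+Q}.$$
On $\Delta_j$ we have $2\pi|s|\le\Gamma/2$, so the series and all its differentiated series converge uniformly. By Cauchy–Schwarz,
$$|\nabla^kQ|\le\sum_{i=0}^k\binom ki\sum_r\Gamma^{-2r}|\nabla^{r+i}G|\,|\nabla^{r+k-i}G|\le(2\Gamma)^kQ.$$
The chain rule gives $|\nabla^k(1+Q)^{-1}|\le C_k\Gamma^k/(1+Q)$. Also $|\nabla^kG|\le\Gamma^k\sqrt Q$. The product rule now proves the first assertion in (6). The second is immediate.

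For the third, note that $\mathbb E|\nabla^rG(x)|^2\le2(\Gamma/2)^{2r}$, so $\mathbb EQ(x)\le8/3$. Moreover, $Q(x)$ is the squared norm of a Rademacher sum in a Hilbert space. Hence $\mathbb EQ(x)^2\le3(\mathbb EQ(x))^2<22$. Since $G^2\le Q$ and $\int G^2=1$,
$$1\le\Big(\mathbb E\int\frac{G^2}{1+Q}\Big)\Big(\mathbb E\int G^2(1+Q)\Big)\le23\,\mathbb E\int v_jG.$$

### B.2 Hölder Discriminator Class: Non-Integer Order

Let $\beta=m+\gamma$ and $f=\sum_j2^{-\beta j}v_j$. Given $t\in(0,1]$, let $f_1$ contain the terms with $2^j\le1/t$, and let $f_0=f-f_1$. Summing geometric series with (6) gives
$$\|f_0\|_{\mathcal W^m_\infty}\le C_\beta t^\gamma,\qquad\|f_1\|_{\mathcal W^{m+1}_\infty}\le C_\beta t^{\gamma-1}.$$
Thus $\|f\|_{\mathcal W^\beta_\infty}\le2C_\beta$. Different shells are independent and centred, so
$$\mathbb E\int fg_\xi=\sum_j2^{-\beta j}\,\mathbb E\int v_jg_j\ge\Lambda(\tau)/23.$$

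### B.3 Hölder Discriminator Class: Integer Order

Let $\beta=m\ge0$ and assume $\tau\ne0$. Constants in this subsection depend only on $m$. Put $A=\max_{k\le2m}A_k$ and $\epsilon_j=2^{-mj}\sigma_j/\Lambda(\tau)$, so that $\sum\epsilon_j^2=1$. For $\delta\in(0,1/2]$, to be chosen below, let $u_j=\delta A^{-1}\epsilon_j2^{-mj}v_j$. Then
$$|\nabla^ku_j|\le\delta\epsilon_j2^{j(k-m)},\qquad0\le k\le2m.\tag{7}$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Let $J$ be the last shell meeting the support of $\tau$. Starting from $T_0=0$, define
$$\chi_j=\chi(|T_{j-1}|^2),\qquad T_j=T_{j-1}+\chi_j\nabla^mu_j,\qquad f=\sum_{j\le J}\chi_ju_j.$$

*The norm of $f$.* Each increment of $T$ has norm at most $1/2$, and it vanishes where $|T_{j-1}|\ge\sqrt2$. Hence $|T_j|\le2$.

Put $y_j=\max_{1\le k\le m}2^{-jk}\|\nabla^kT_j\|_\infty$, with $y_j=0$ if $m=0$. Suppose that $y_{j-1}\le1$. In each term of a derivative of $\chi_j$, at least one copy of $T_{j-1}$ is differentiated. Therefore
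$$|\nabla^k\chi_j|\le Cy_{j-1}2^{jk},\qquad1\le k\le m.\tag{8}$$
Together with (7), this gives $y_j\le y_{j-1}/2+C'\delta\epsilon_j$, where $C'$ does not depend on $\delta$.

Choose $\delta$ with $C'\delta\le1/2$. By induction, $y_j\le(y_{j-1}+\epsilon_j)/2\le1$ for all $j$. It follows that $y_j^2\le(y_{j-1}^2+\epsilon_j^2)/2$, and summing gives $\sum_{j\le J}y_j^2\le1$.

In $\nabla^mf$, the terms with no derivative on a cutoff add up to $T_J$. Bounding the other terms by (7) and (8), we get
$$|\nabla^mf|\le2+C\sum_jy_{j-1}\epsilon_j\le2+C.$$
For $k<m$, the same bounds give $|\nabla^kf|\le C\sum_j2^{j(k-m)}\le C$. So $\|f\|_{\mathcal W^m_\infty}$ is bounded by a constant, for every choice of signs.

*The correlation with $g_\xi$.* The cutoff $\chi_j$ depends only on earlier shells, and $u_j$ is centred. For each $x$, the sequence $T_j(x)$ is therefore a martingale, with $\mathbb E|T_j(x)|^2\le\delta^2\le1/4$. Markov's inequality gives $\mathbb E\chi_j(x)\ge3/4$.

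For $i\ne j$, the function $u_j$ is independent of $(\chi_j,g_i)$, so $\mathbb E[\chi_ju_jg_i]=0$. Using independence again, and then (6),
$$\mathbb E\int fg_\xi=\sum_j\int\mathbb E[\chi_j]\,\mathbb E[u_jg_j]\ge\frac{3\delta}{92A}\sum_j\epsilon_j2^{-mj}\sigma_j=\frac{3\delta}{92A}\Lambda(\tau).$$
This proves Lemma B.1. ∎

### B.4 From Random Series to Densities

Dividing sequences by $1\vee L$ shows that $\psi_n(L)\le(1\vee L)\psi_n(1\wedge L)$. We may therefore assume $L\le1$. Choose a finitely supported $\tau\in K$ with $\Lambda(\tau)\ge\psi_n/2$.

*Step 1: the hypotheses.* For $0<\kappa\le1/4$, put $Z=1+\kappa^2\|\tau\|_{l^2}^2\in[1,2]$. Define the probability densities
$$p_\xi=\frac{(1+\kappa g_\xi)^2}Z=1+\lambda g_\xi+\frac{\kappa^2}Zz_\xi,\qquad\lambda=\frac{2\kappa}Z,\quad z_\xi=g_\xi^2-\|\tau\|^2_{l^2}.$$
The function $z_\xi$ has integral zero. With $\tau_0=0$, its Fourier coefficient at $u\ne0$ is $\sum_{s+t=u}\tau_s\tau_t\xi_s\xi_t$.

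Distinct unordered pairs $\{s,t\}$ in this sum give distinct monomials in the signs, and these are orthogonal. Indeed, the constant monomial arises only from $s=t=u/2$. Any other monomial determines $s$ and $t$ up to order and sign, and negating one or both changes their sum.

Let $\nu_u^2$ be the second moment of this coefficient. By orthogonality and (1),
$$\nu_u^2\le2\sum_{s+t=u}\tau_s^2\tau_t^2\le\frac2n,\qquad\sum_ua_u\nu_u^2\le2\Big(\sum_sa_s\tau_s^2\Big)^2\le2L^2.$$
Thus $\nu/\sqrt2\in K$. Moreover, $p_\xi\notin\mathcal P$ requires $\|z_\xi\|_{\mathcal H^\alpha_{mix}}>L/(2\kappa^2)$. Lemma A.1, (3) and Markov's inequality now give
$$\mathbb E\|z_\xi\|_*\le\sqrt2\,\psi_n,\qquad\mathbb P(p_\xi\notin\mathcal P)\le8\kappa^4.\tag{9}$$

*Step 2: coupling with independent signs.* We combine the comparison of neighbouring hypotheses from Assouad's method with the sequential coupling of Marton (1996). If $\xi$ and $\xi'$ differ only at one pair $\pm s$, then
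$$\int(\sqrt{p_\xi}-\sqrt{p_{\xi'}})^2\le\kappa^2\|g_\xi-g_{\xi'}\|_2^2=8\kappa^2\tau_s^2\le8\kappa^2/n.$$
Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation (Tsybakov, 2009, Section 2.4). The two laws of the sample $\mathbf X$ are therefore within $3\kappa$ in total variation.

Number the independent signs $\xi_1,\xi_2,\dots$, and draw $\mathbf X$ from $p_\xi$. Put $\mu_i=\mathbb E[\xi_i\mid\mathbf X,\xi_1,\dots,\xi_{i-1}]$. By Jensen's inequality,
$$\mathbb E|\mu_i|\le\mathbb E\big|\mathbb E[\xi_i\mid\mathbf X,(\xi_r)_{r\ne i}]\big|\le3\kappa,$$
because the middle term is the average total variation distance between neighbours.

We can realize the joint law of $(\mathbf X,\xi)$ as follows. Draw $\mathbf X$ from its marginal law, and independently draw i.i.d. uniform variables $U_i$ on $[-1,1]$. Then set $\xi_i=\operatorname{sign}(U_i+\mu_i)$ successively.

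The signs $\eta_i=\operatorname{sign}U_i$ are i.i.d., uniform and independent of $\mathbf X$. They satisfy $\mathbb E(\xi_i-\eta_i)^2=2\mathbb E|\mu_i|\le6\kappa$. By Lemma A.1 and (3),
$$\mathbb E\|g_\xi-g_\eta\|_*\le\sqrt{6\kappa}\,\psi_n.\tag{10}$$

*Step 3: conclusion.* Let $p_n$ be any estimator, with maximal risk $r$ over $\mathcal P$. Put $h=p_n-1$ and $M=4\kappa\psi_n$. Lemma A.1 gives $2\lambda\|g_\eta\|_*\le M$, so
$$(\|h-\lambda g_\eta\|_*\wedge M)+(\|h+\lambda g_\eta\|_*\wedge M)\ge2\lambda\|g_\eta\|_*.$$
The two terms on the left have the same expectation, because $\eta$ is symmetric and independent of $h$. Since $\lambda\ge\kappa$, Lemma B.1 yields
$$\mathbb E(\|h-\lambda g_\eta\|_*\wedge M)\ge\kappa c'_\beta\psi_n/2.$$
On the other hand,
$$h-\lambda g_\eta=(p_n-p_\xi)+\lambda(g_\xi-g_\eta)+\kappa^2z_\xi/Z.$$
By (9) and (10), the same expectation is at most $r+8\kappa^4M+2\kappa\sqrt{6\kappa}\,\psi_n+\sqrt2\kappa^2\psi_n$. Hence
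$$r\ge\kappa\psi_n\big(c'_\beta/2-32\kappa^4-2\sqrt{6\kappa}-\sqrt2\kappa\big).$$
A sufficiently small $\kappa$, depending only on $\beta$, proves Theorem 2. ∎

## C Proofs of Theorems 3 and 4

Theorems 1 and 2 give $R_n\asymp\psi_n$, so on the torus it suffices to evaluate $\psi_n$. For fixed $D$ we may assume that $n$ is large, since $\psi_n>0$ for every $n$. Put $L_0=1\wedge L$.

### C.1 Mixed Smooth Sobolev Discriminator Class

By (1), $N_l\ge2N_{l-1}$, so $\sum_{1\le l<l_*}4^{\alpha l}N_l\le2n$. The following two sequences therefore belong to $K$:
$$\tau^{(1)}_s=\frac{L_0\,2^{-\alpha l_*}}{\sqrt{N_{l_*}}}\mathbf 1\{\ell(s)=l_*\},\qquad\tau^{(2)}_s=\frac{L_0}{\sqrt{2n}}\mathbf 1\{\ell(s)<l_*\}.$$
For an upper bound, use $\tau_s^2\le1/n$ below level $l_*$, and the ellipsoid constraint from level $l_*$ onwards. Together these give
$$\psi_n^2\asymp4^{-(\alpha+\beta)l_*}+\frac1n\sum_{1\le l<l_*}4^{-\beta l}N_l.\tag{11}$$

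If $\beta<1/2$, consecutive summands have ratio at least $2^{1-2\beta}>1$. When the sum is nonempty, $N_{l_*-1}/n<4^{-\alpha(l_*-1)}$. The first term of (11) therefore dominates. The two discriminator families have the same $\Lambda$ at $\beta=0$, so this proves Theorem 4(i).

For fixed $D$, we have $N_l\asymp_D2^ll^{D-1}$. Hence $2^{(2\alpha+1)l_*}l_*^{D-1}\asymp_Dn$ and $l_*\asymp_D\log n$. The sum in (11) has order $l_*^D$ if $\beta=1/2$, and order one if $\beta>1/2$. This proves the mixed Sobolev and total variation rates of Theorem 3.

### C.2 Hölder Discriminator Class

Let $\beta>0$. Put $r_n=n^{-(\alpha+\beta/D)/(2\alpha+1)}$, and define the real number $J$ by $2^{DJ}=n^{1/(2\alpha+1)}$.

For $\tau\in K$, let $t_{\mathbf k}=\|\tau\|^2_{\rho(\mathbf k)}\le2^{|\mathbf k|_1}/n$. Take $\epsilon\in(0,1]$ and $\lambda=(2\alpha+\epsilon)/(2\alpha+1)$. Then
$$t_{\mathbf k}\le n^{-\lambda}2^{\epsilon|\mathbf k|_1}\big(4^{\alpha|\mathbf k|_1}t_{\mathbf k}\big)^{1-\lambda}.$$
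By (2), the boxes in $\Delta_j$ have $\mathbf k\in\{0,\dots,j\}^D$. Hölder's inequality and $1-2^{-\epsilon/\lambda}\ge\epsilon/2$ give
$$\|\tau\|_{\Delta_j}^2\le n^{-\lambda}L^{2-2\lambda}\Big(\sum_{i=0}^j2^{\epsilon i/\lambda}\Big)^{\lambda D}\lesssim n^{-\lambda}2^{\epsilon Dj}(2/\epsilon)^{\lambda D}.$$
Equivalently,
$$2^{-\beta j}\|\tau\|_{\Delta_j}\lesssim(2/\epsilon)^{\lambda D/2}\,r_n\,2^{(\epsilon D/2-\beta)(j-J)}.\tag{12}$$

*The case $\beta<D/2$, upper bound.* In (12), take $\epsilon D=\lfloor2\beta\rfloor+1$ for $j\le J$, and $\epsilon D=\beta$ for $j>J$. Both resulting geometric sums are bounded by constants depending only on $\beta$. For both choices, $(2/\epsilon)^{\lambda D/2}\le C^DD^{\alpha D/(2\alpha+1)}$. Hence $\psi_n\le C^DD^{\alpha D/(2\alpha+1)}r_n$.

*The case $\beta<D/2$, lower bound.* By the pigeonhole principle, there is a set $\mathcal U\subset\{1,\dots,D\}^D$ of $M\ge D^{D-2}$ vectors with a common coordinate sum $\sigma\le D^2$. Let $i\ge0$ be the least integer for which $l=Di+\sigma$ satisfies $M2^{(2\alpha+1)l}\ge n$.

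Since $M\le2^{D^2}$, the assumption $n>2^{(2\alpha+2)D^2}$ forces $i\ge1$. Minimality then gives $2^l\le2^D(n/M)^{1/(2\alpha+1)}$.

Set $\tau_s^2=L_0^2/(M2^{(2\alpha+1)l})$ on the boxes $\rho(i\mathbf 1+\mathbf u)$, $\mathbf u\in\mathcal U$, and $\tau_s=0$ elsewhere. Then $\tau\in K$ and $\|\tau\|_{l^2}=L_02^{-\alpha l}$. Its support lies in shells with $j\le l/D+2D$. Therefore
$$\psi_n\ge L_04^{-\beta D}2^{-(\alpha+\beta/D)l}\ge C^{-D}D^{\alpha D/(2\alpha+1)}r_n.$$
This proves Theorem 4(iii) and the corresponding case of Theorem 3.

*The case $\beta=D/2$.* Now $r_n=n^{-1/2}$. In (12), take $\epsilon=1$ for $j\le J$ and $\epsilon=1/2$ for $j>J$. This gives $\psi_n\lesssim_Dn^{-1/2}J^{1/q}$.

Conversely, set $\tau_s=L_0/\sqrt{2n}$ on the boxes $\rho(i\mathbf 1)$ with $1\le i\le J$, and $\tau_s=0$ elsewhere. Then $\tau\in K$. These boxes lie in the distinct shells $j=i+\lfloor\frac12\log_2D\rfloor$, and on each of them $2^{-\beta j}\|\tau\|_{\Delta_j}\asymp_Dn^{-1/2}$. Thus $\psi_n\asymp_Dn^{-1/2}(\log n)^{1/q}$. Finally, $q=2$ exactly when $D$ is even.

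*The case $\beta>D/2$.* We have $\|\tau\|^2_{\Delta_j}\le2^{(j+1)D}/n$, so $\psi_n\lesssim_Dn^{-1/2}$. A single pair of frequencies gives the reverse bound.

### C.3 Growing Dimension

*Proof of Theorem 4(ii).* For $\tau\in K$, let $t_l=\sum_{\ell(s)=l}\tau_s^2$. The definition of $l_*$ and the inequality $N_l\ge2N_{l-1}$ give
$$t_l\le\min(N_l/n,\,L^24^{-\alpha l})\lesssim4^{-\alpha l_*}2^{-(1\wedge2\alpha)|l-l_*|}.$$
By (2), level $l$ meets only shells with $4^j\ge l$. Since $l_*/l\le1+|l-l_*|$,
$$\Lambda(\tau)\lesssim\sum_ll^{-\beta/2}\sqrt{t_l}\lesssim2^{-\alpha l_*}l_*^{-\beta/2}.$$

For the lower bound, put $l=l_*$, so that $l\le\log_2(2n)\le D/8$. Draw $\mathbf k$ uniformly from $\{\mathbf k:|\mathbf k|_1=l\}$. For $1\le r\le l$,
$$\mathbb P(k_1\ge r)=\prod_{i=0}^{r-1}\frac{l-i}{l-i+D-1}\le(l/D)^r.$$
It follows that
$$\mathbb E\sum_{i:k_i>0}4^{k_i}\le D\sum_{r\ge1}(4l/D)^r\le8l.$$
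At least half of the boxes of level $l$ therefore lie in shells with $4^j\le16l$. Restricting $\tau^{(1)}$ to these boxes gives $\psi_n\gtrsim2^{-\alpha l}l^{-\beta/2}$. ∎

*Proof of Theorem 4(iv).* For either discriminator family,
$$2^{-(\alpha+\beta)l_*}\lesssim\psi_n\lesssim2^{-\alpha l_*}.$$
The lower bound uses $\tau^{(1)}$ and $j\le\ell(s)$. The upper bound uses $\Lambda(\tau)\lesssim\|\tau\|_{l^2}$ and part (i) with $\beta=0$.

So $R_n\to0$ exactly when $l_*\to\infty$. This means that, for each fixed $l$, we eventually have $4^{\alpha l}N_l<n$. Since $D^l/l!\le N_l\le(2D)^l$, this is equivalent to $\log D=o(\log n)$. ∎

### C.4 The Non-Periodic Case

Here $D$ is fixed. The periodic spaces embed continuously into their non-periodic counterparts. Also $\psi_n(cL)\ge c\,\psi_n(L)$ for $0<c\le1$. Theorem 2, applied with a smaller radius and rescaled discriminators, therefore gives a lower bound of order $\psi_n$ on the cube.

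For the upper bound, take a sufficiently regular orthonormal wavelet basis of $L^2[0,1]$ (Cohen, Daubechies and Vial, 1993; Cohen, 2003, Chapter 3). Choose the basis of the coarsest space to contain the constant function. List the functions by increasing resolution as $\phi_0=1,\phi_1,\phi_{-1},\phi_2,\dots$. The standard norm equivalence and localization properties then read
$$\|f\|^2_{H^r[0,1]}\asymp\sum_u4^{rk(u)}\langle f,\phi_u\rangle^2\quad(0\le r\le\alpha+\beta+1),\qquad\sup_x\sum_{k(u)=k}\phi_u(x)^2\lesssim2^k.$$

Replace $e_s$ by $\phi_s(x)=\prod_i\phi_{s_i}(x_i)$. By tensorization, the mixed Sobolev norms are equivalent to the coefficient norms of Definition 1.

On $\Delta_j$ we have $4^{mj}\lesssim_D\sum_i4^{mk(s_i)}$. Applying the one-dimensional equivalence in each variable gives, for integers $m\le\beta+1$,
$$\sum_j4^{mj}\sum_{s\in\Delta_j}\langle f,\phi_s\rangle^2\lesssim_D\|f\|^2_{\mathcal W^m_\infty}.$$
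This replaces (4), so Lemma A.1 holds for wavelet coefficients up to a constant.

By localization, the empirical coefficients in $\rho(\mathbf k)$ have total variance $\lesssim_D2^{|\mathbf k|_1}/n$ under any density. The weights $w_s$ are constant on boxes, and the set $S$ of Policy 1 is a union of boxes. Hence (5) holds up to a constant for the wavelet version of Policy 1. Its risk is $\lesssim_D\psi_n$, which completes the proof of Theorem 3. ∎
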